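\documentclass{article}

\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}[section]

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\large{\textbf{From local to global convergence of the higher-order Newton method with SOS-convex constraints}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}

\noindent\textbf{Abstract:} Ter Voert and de Klerk [arXiv:2609.01001] proved that the $d$\textsuperscript{th}-order Newton method of Ahmadi, Chaudhry, and Zhang converges locally with order $d$ under SOS-convex polynomial constraints. Their convergence factor contains the optimal value of a semidefinite program, so the size of the region of convergence is left undetermined. We strengthen their theorem in three ways, without changing the method. First, under the same assumptions, we make the factor explicit and reduce it by a multiple of order $d^{2}$. For even $d$, the new factor is asymptotically optimal. Second, for an analytic objective $f$ with positive definite Hessian, we prove that the method converges for all large $d$ from every point whose distance to the minimizer is less than the radius of convergence of the Taylor series at that point. The underlying one-step estimate is sharp. Third, if $f$ also satisfies a linear differential equation with entire coefficients along lines, then any bounded set of feasible points lies in the basin of attraction for all large $d$. For a compact feasible set, the method is then globally convergent, although it uses no Lipschitz constant, line search, or acceptance test. This covers logistic, log-sum-exp, and pseudo-Huber objectives. We show that the third result fails for general analytic $f$.

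\vspace{3mm}

\noindent\textbf{Keywords:} Newton's method, higher-order method, sum of squares (SOS), basin of attraction, global convergence, overconvergence.

\vspace{3mm}

\noindent\hrulefill

\section{Introduction}

Newton's method minimizes a smooth function $f$ by repeatedly minimizing a quadratic Taylor model. It has no parameters, and it converges quadratically near a nondegenerate minimizer $x^{\ast}$. From farther away, it may cycle or diverge, even if $f$ is strongly convex.

Ahmadi, Chaudhry, and Zhang \cite{acz} introduced a parameter-free analogue of any order $d\geq3$. At an iterate $x$, they add a term $t\|y-x\|^{d'}$ of even degree $d'>d$ to the $d$\textsuperscript{th}-order Taylor expansion, take the least $t\geq0$ that makes the sum \emph{SOS-convex} (see Definition~\ref{def:sos}), and move to the minimizer $x^{+}$ of the sum. Both tasks are semidefinite programs (SDPs). Ter Voert and de Klerk \cite{tvdk} analyzed this method in the presence of SOS-convex polynomial constraints. Their main theorem (Theorem~\ref{thm:tvdk} below) states that $\|x^{+}-x^{\ast}\|\leq c\|x-x^{\ast}\|^{d}$ near $x^{\ast}$.

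The factor $c$ contains the regularization parameter $t$, which is bounded in \cite{acz,tvdk} only by a compactness argument. The theorem therefore does not say how large the basin of attraction of $x^{\ast}$ is, and it does not exclude that the basin shrinks to a point as $d$ grows. The numerical examples in \cite{acz} suggest the opposite, namely that a higher order enlarges the basin.

In this paper, we prove that this is indeed what happens. We bound $t$ explicitly, and we show that, for analytic $f$, its growth in $d$ is controlled by the radius of convergence of the Taylor series, with no loss due to the dimension or to the use of sums of squares. We then show, for a large class of objectives, that the basin eventually contains any given bounded set of feasible points. Thus, raising the order is by itself enough to globalize the method.

\subsection{Previous research}

The known globally convergent higher-order methods use more information than the Taylor expansion at the current iterate. Nesterov \cite{nesterov} ties the regularization parameter to the Lipschitz constant $L$ of the $d$\textsuperscript{th} derivative, and Doikov and Nesterov \cite{doikov} give explicit local rates for this choice, also for composite problems. The globally convergent variants in \cite[Section~6]{acz} and \cite[Section~7]{tvdk} likewise require an upper bound on $L$, and they are restricted to odd $d$. Zhu and Cartis \cite{zc} instead adapt the regularization of an SOS-convex model by testing function values. Their analysis includes a bound on the regularization parameter for a fixed order. Cai, Zhu, Cartis, and Zardini \cite{cai} globalize a third-order Newton method by a Levenberg--Marquardt term. Recently, Cartis and Zhu \cite{cz} showed that strong regularization makes the SOS relaxation of a Taylor model exact, even if the model is nonconvex. We are not aware of an earlier result on the basin of the unmodified method of \cite{acz} as $d$ grows.

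The limit of large order has been studied for other iterations. For K\"onig's root-finding methods applied to a complex polynomial, the basins are asymptotically described by the Voronoi cells of the roots (see \cite{buff}). The quantity $\gamma$ in our explicit bound is modeled on that of Smale \cite{smale}.

Our proofs borrow several ideas. The construction of SOS certificates from a kernel on the sphere follows the approach of, e.g., Fang and Fawzi \cite{fang}, and the fact that nonnegative axially symmetric forms are SOS appears in the work of Blekherman \cite{blekherman}. Lemma~\ref{lem:perturbation} is a matrix version of the high-degree perturbations of Lasserre and Netzer \cite{ln}. Lemma~\ref{lem:growth} is the classical estimate behind Ostrowski's theory of overconvergence \cite{ostrowski}. The iteration count in Theorem~\ref{thm:global} comes from the usual analysis of repeated minimization over balls (see, e.g., \cite{carmon}).

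\subsection{Outline and contributions}

Section~2 collects facts on Taylor expansions and SOS matrices, and Section~3 recalls the method and the theorem of ter Voert and de Klerk. In Section~4, we bound the regularization parameter, both for a fixed order (Theorem~\ref{thm:t-explicit}) and for large orders (Theorem~\ref{thm:t-analytic}).

In Section~5, we prove an explicit and sharper local convergence theorem under the assumptions of \cite{tvdk} (Theorem~\ref{thm:local}). For analytic $f$, we then show that
$$\limsup_{d\to\infty}\|x^{+}-x^{\ast}\|^{1/d}\leq\frac{\|x-x^{\ast}\|}{r(x)}\quad\text{whenever }\|x-x^{\ast}\|<r(x),$$
where $r(x)$ is the radius of convergence at $x$ (Theorem~\ref{thm:radius}). Neither the rate nor the radius can be improved (Example~\ref{ex:sharp}).

In Section~6, we prove our main result (Theorem~\ref{thm:global}). If $f$ also satisfies a linear differential equation along lines, then, for all $d\geq d_{0}$, the method converges with order $d$ from every point of a given feasible sublevel set. The fast phase begins after a number of iterations that is bounded independently of $d$. The threshold $d_{0}$ depends on the problem and on the sublevel set, and our proof does not give an explicit value for it. We also show that analyticity alone is not sufficient (Proposition~\ref{prop:cycle}). Section~7 records two generalizations.

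\section{Prerequisites}

\subsection{Taylor expansions and the radius of convergence}

We write $B(x,\rho)$ and $B[x,\rho]$ for open and closed Euclidean balls. Let $U\subseteq\R^{n}$ be open, and let $f:U\to\R$ be $d$ times continuously differentiable. For $x\in U$, we put
$$T_{x,d}(y):=\sum_{j=0}^{d}\frac{1}{j!}\nabla^{j}f(x)[y-x,\dots,y-x],\qquad R_{x,d}:=f-T_{x,d}.$$
The norm of a tensor $A$ is the maximum of $|A[u_{1},\dots,u_{j}]|$ over unit vectors. By a theorem of Banach \cite{banach}, if $A$ is symmetric, then this maximum is attained with $u_{1}=\dots=u_{j}$. If $U=\R^{n}$ and $\nabla^{d}f$ is Lipschitz continuous with constant $L$, then (see, e.g., Lemma~1 in \cite{acz})
\begin{equation}
\label{eq:remainder}
\|\nabla R_{x,d}(y)\|\leq\frac{L}{d!}\|y-x\|^{d},\qquad\|\nabla^{2}R_{x,d}(y)\|\leq\frac{L}{(d-1)!}\|y-x\|^{d-1}.
\end{equation}

If $f$ is real analytic, we define $m_{x}(\rho):=\sum_{j\geq0}\|\nabla^{j}f(x)\|\rho^{j}/j!$ and
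$$r(x):=\sup\left\{\rho>0:B[x,\rho]\subseteq U,\ m_{x}(\rho)<\infty\right\}\in(0,\infty].$$
For $U=\R^{n}$, this is the radius of convergence of the Taylor series at $x$. For $K\subseteq U$, we write $r_{K}:=\inf_{x\in K}r(x)$.

\begin{lemma}
\label{lem:cauchy}
Let $f$ be real analytic on $U$. The Taylor series at $x$ converges to $f$ on $B(x,r(x))$ and may be differentiated termwise there, and $r(y)\geq r(x)-\|y-x\|$. If $K\subseteq U$ is compact, then $r_{K}>0$, and for every $\rho\in(0,r_{K})$ there is a constant $c$ such that
$$\|\nabla^{j}f(x)\|\leq c\,j!\,\rho^{-j}\quad\text{for all }x\in K\text{ and }j\geq0.$$
\end{lemma}

\begin{proof}
Let $\|y-x\|+\rho<r(x)$. Evaluate the Taylor series at $y+u$, where $\|u\|\leq\rho$, and expand each term by multilinearity. The resulting double series is dominated by $m_{x}(\|y-x\|+\rho)$, so it may be rearranged in powers of $u$. Hence, the sum is real analytic on $B(x,r(x))$, with termwise derivatives, and it equals $f$ by the identity theorem. The rearrangement also gives $m_{y}(\rho)\leq m_{x}(\|y-x\|+\rho)$. This implies the bound on $r(y)$, and the remaining claims follow by covering $K$ with finitely many small balls.
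\end{proof}

\subsection{SOS matrices}

\begin{definition}
\label{def:sos}
A polynomial is a \emph{sum of squares (SOS)} if it is a finite sum of squares of real polynomials. A symmetric matrix polynomial $G$ is \emph{SOS} if $\langle G(u)y,y\rangle$ is SOS as a polynomial in $(u,y)$. A polynomial is \emph{SOS-convex} if its Hessian is SOS.
\end{definition}

The SOS matrices of bounded degree form a closed convex cone, and the product of an SOS polynomial and an SOS matrix is SOS. Nonnegative binary forms are SOS, and so are univariate matrix polynomials that are positive semidefinite on $\R$ (see, e.g., \cite{clr}). A univariate polynomial $h$ that is nonnegative on $[0,\infty)$ can be written as $\sigma_{0}(s)+s\sigma_{1}(s)$ with $\sigma_{0},\sigma_{1}$ SOS, so $h(\|u\|^{2})$ is SOS. In particular,
\begin{equation}
\label{eq:powers}
1+\|u\|^{D}-\|u\|^{j}\text{ is SOS for all even }j\text{ and }D\text{ with }0\leq j\leq D.
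\end{equation}
We also need the matrix version of Putinar's theorem for the ball.

\begin{theorem}[Scherer and Hol \cite{sh}]
\label{thm:sh}
If a symmetric matrix polynomial $G$ is positive definite on $B[0,1]$, then $G=S_{0}+(1-\|u\|^{2})S_{1}$ for some SOS matrices $S_{0}$ and $S_{1}$.
\end{theorem}

\section{The method and the theorem of ter Voert and de Klerk}

We consider the problem of minimizing $f:U\to\R$ over
$$C:=\left\{x\in\R^{n}:g_{i}(x)\leq0,\ i\in\{1,\dots,m\}\right\}\subseteq U,$$
where $g_{1},\dots,g_{m}$ are SOS-convex polynomials that satisfy Slater's condition. Throughout, $\nabla^{2}f\succ0$ on $U$, and $f$ attains its minimum over $C$ at a point $x^{\ast}$, which is then unique. Let $d\geq3$, and let $d'$ be the even number in $\{d+1,d+2\}$. For $x\in U$, define
\begin{equation}
\label{eq:t}
t_{d}(x):=\min\left\{t\geq0:y\mapsto T_{x,d}(y)+t\|y-x\|^{d'}\text{ is SOS-convex}\right\}
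\end{equation}
and $\psi_{x,d}(y):=T_{x,d}(y)+t_{d}(x)\|y-x\|^{d'}$.

\medskip

\begin{algorithm}[H]
\caption{$d$\textsuperscript{th}-order Newton method (Algorithm~3.1 in \cite{tvdk})}
\label{alg}
\KwIn{$x\in U$}
Compute $t_{d}(x)$ from \eqref{eq:t}\;
Compute the minimizer $x^{+}$ of $\psi_{x,d}$ over $C$\;
Replace $x$ by $x^{+}$ and return to Step 1\;
\end{algorithm}

\medskip

Both steps are SDPs, whose size is polynomial in $n$ for fixed $d$ and polynomial in $d$ for fixed $n$. We assume that they are solved exactly. The minimum in \eqref{eq:t} exists, and $x^{+}$ exists and is unique. This is Theorem~5.4 in \cite{tvdk}, whose proof only uses that $\nabla^{2}f(x)\succ0$. We work under one of the following two assumptions, the first of which is that of \cite{tvdk}.

\begin{assumption}
\label{ass:smooth}
$U=\R^{n}$, $\nabla^{2}f\succeq\mu I$ on $\R^{n}$ for some $\mu>0$, and $\nabla^{d}f$ is Lipschitz continuous with constant $L$.
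\end{assumption}

\begin{assumption}
\label{ass:analytic}
$f$ is real analytic on $U$.
\end{assumption}

\begin{theorem}[Theorem~5.6 in \cite{tvdk}]
\label{thm:tvdk}
Let Assumption~\ref{ass:smooth} hold, and put $\bar r:=\left((d-1)!\mu/(2L)\right)^{1/(d-1)}$. If $\|x-x^{\ast}\|\leq\bar r$, then
\begin{equation}
\label{eq:tvdk}
\|x^{+}-x^{\ast}\|\leq\frac{(d')^{2}}{2\mu}\left(\frac{L}{d!}+d'\max\{\bar r,1\}\max_{z\in B[x^{\ast},\bar r]}t_{d}(z)\right)\|x-x^{\ast}\|^{d}.
\end{equation}
\end{theorem}

\section{Upper bounds on the regularization parameter}

The Hessian of $\|u\|^{d'}$ is $d'\|u\|^{d'-2}I+d'(d'-2)\|u\|^{d'-4}uu^{\top}$, and the second term is SOS. Therefore, for $\rho>0$ and $\tau\geq0$,
\begin{equation}
\label{eq:criterion}
\nabla^{2}T_{x,d}(x+\rho u)+\tau\|u\|^{d'-2}I\text{ is SOS}\quad\Longrightarrow\quad d't_{d}(x)\leq\tau\rho^{2-d'}.
\end{equation}
We verify this criterion one homogeneous component at a time. A \emph{matrix form} of degree $j$ is a symmetric matrix $M(u)$ whose entries are forms of degree $j$ in $u\in\R^{n}$. We write $\|M\|:=\max_{\|u\|=1}\|M(u)\|$ and
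$$\kappa_{j}:=\min\left\{n^{j/2},(j+1)^{n-1}\right\}\ \text{ for even }j,\qquad\kappa_{j}:=\sqrt{n}\,\kappa_{j-1}\ \text{ for odd }j.$$
Thus, $1\leq\kappa_{j}\leq n^{j/2}$, and $\kappa_{j}$ grows only polynomially in $j$.

\begin{lemma}
\label{lem:form}
Let $M$ be a matrix form of degree $j$, and let $D\geq j$ be even. Then, $M(u)+\kappa_{j}\|M\|(1+\|u\|^{D})I$ is SOS.
\end{lemma}

\begin{proof}
We may assume that $\|M\|=1$. Write $M(u)=\mathcal{M}[u,\dots,u]$ with $\mathcal{M}$ symmetric and multilinear. Banach's theorem, applied to the forms $u\mapsto\langle M(u)y,y\rangle$, gives $\|\mathcal{M}[u_{1},\dots,u_{j}]\|\leq1$ for all unit vectors $u_{1},\dots,u_{j}$.

First, let $j$ be even. By \eqref{eq:powers}, it suffices to prove that
\begin{equation}
\label{eq:even}
M(u)+\kappa_{j}\|u\|^{j}I\text{ is SOS.}
\end{equation}
Put $w:=u^{\otimes j/2}\otimes y$. Then, $\|w\|^{2}=\|u\|^{j}\|y\|^{2}$ and $\langle M(u)y,y\rangle=\langle Qw,w\rangle$, where the symmetric matrix $Q$ consists of $n^{j/2}\times n^{j/2}$ blocks $\mathcal{M}[e_{i_{1}},\dots,e_{i_{j}}]$ of norm at most $1$. Hence, $Q+n^{j/2}I\succeq0$. This proves \eqref{eq:even} with the constant $n^{j/2}$, and it settles the case $n=1$.

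For $n\geq2$, let $\sigma$ be the uniform probability measure on the unit sphere, and let $\varphi_{1},\dots,\varphi_{N}$ be an $L^{2}(\sigma)$-orthonormal basis of the forms of degree $j$. Here, $N\leq(j+1)^{n-1}$. The reproducing kernel $Z(u,v):=\sum_{i}\varphi_{i}(u)\varphi_{i}(v)$ is invariant under simultaneous orthogonal transformations of $u$ and $v$. For a unit vector $v$, this gives $Z(v,v)=N$, and hence $|Z(u,v)|\leq N\|u\|^{j}$. The forms
$$P_{v}^{\pm}(u):=N\|u\|^{j}\pm Z(u,v)$$
are therefore nonnegative, and they are invariant under the orthogonal maps that fix $v$. Each of them is thus a nonnegative binary form in $a:=\langle u,v\rangle$ and $b:=\|u-av\|$ that is even in $b$. Write this binary form as $\sum_{i}\left(E_{i}(a,b^{2})+bO_{i}(a,b^{2})\right)^{2}$. Averaging over the sign of $b$ gives $\sum_{i}(E_{i}^{2}+b^{2}O_{i}^{2})$, which is SOS in $u$. By the reproducing property,
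$$M(u)+N\|u\|^{j}I=\frac{1}{2}\int\left(P_{v}^{+}(u)\left(I+M(v)\right)+P_{v}^{-}(u)\left(I-M(v)\right)\right)d\sigma(v).$$
Since $I\pm M(v)\succeq0$, the integrand is SOS, and hence so is the integral. This proves \eqref{eq:even}.

Now, let $j$ be odd. Then, $M=\sum_{i}u_{i}M_{i}$, where $M_{i}(u):=\mathcal{M}[e_{i},u,\dots,u]$ and $\|M_{i}\|\leq1$. With $P:=\kappa_{j-1}\|u\|^{j-1}I$, the matrices $P\pm M_{i}$ are SOS by \eqref{eq:even}. Therefore,
$$M+\frac{\sqrt{n}}{2}(1+\|u\|^{2})P=\frac{1}{4\sqrt{n}}\sum_{i=1}^{n}\sum_{\pm}\left(1\pm\sqrt{n}\,u_{i}\right)^{2}(P\pm M_{i})$$
is SOS. Since $j+1\leq D$, the claim follows from \eqref{eq:powers}.
\end{proof}

\subsection{Fixed order}

Under Assumption~\ref{ass:smooth}, we define
$$\gamma(x):=\max_{1\leq j\leq d-2}\left(\frac{\|\nabla^{j+2}f(x)\|}{j!\,\mu}\right)^{1/j}.$$

\begin{theorem}
\label{thm:t-explicit}
Let Assumption~\ref{ass:smooth} hold. Then, for every $x\in\R^{n}$,
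$$d't_{d}(x)\leq\mu\left(2\sqrt{n}\,\gamma(x)\right)^{d'-2}.$$
If $d=3$, then also $t_{3}(x)\leq nL/8$.
\end{theorem}

\begin{proof}
If $\gamma(x)=0$, then $T_{x,d}$ is a convex quadratic and $t_{d}(x)=0$. Otherwise, let $\rho:=1/(2\sqrt{n}\,\gamma(x))$. We have
\begin{equation}
\label{eq:components}
\nabla^{2}T_{x,d}(x+\rho u)=\sum_{j=0}^{d-2}M_{x,j}(u),\qquad M_{x,j}(u):=\frac{\rho^{j}}{j!}\nabla^{j+2}f(x)[u,\dots,u,\cdot,\cdot],
\end{equation}
and $\kappa_{j}\|M_{x,j}\|\leq2^{-j}\mu$ for $1\leq j\leq d-2$. By Lemma~\ref{lem:form}, the matrix $\sum_{j=1}^{d-2}M_{x,j}+\mu(1+\|u\|^{d'-2})I$ is SOS. Adding $M_{x,0}-\mu I\succeq0$ and applying \eqref{eq:criterion} with $\tau:=\mu$ gives the first bound.

Let $d=3$, and put $A_{i}:=\nabla^{3}f(x)[e_{i},\cdot,\cdot]$. By \eqref{eq:remainder},
$$\nabla^{2}f(x)+sA_{i}+\tfrac{L}{2}s^{2}I\succeq\nabla^{2}f(x+se_{i})\succeq0\quad\text{for all }s\in\R.$$
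The left-hand side is univariate, so it is SOS. Substituting $s:=nu_{i}$ and averaging over $i$ shows that $\nabla^{2}T_{x,3}(x+u)+\frac{nL}{2}\|u\|^{2}I$ is SOS. Now apply \eqref{eq:criterion}.
\end{proof}

\subsection{Large order}

Theorem~\ref{thm:t-explicit} treats all terms of degree at least three as perturbations. To reach the full radius of convergence, we must use that the terms of low degree add up to a positive definite matrix.

\begin{lemma}[cf.\ \cite{ln}]
\label{lem:perturbation}
Let $G$ be a symmetric matrix polynomial that is positive definite on $B[0,1]$, and let $\nu>0$. Then, $G(u)+\nu(1+\|u\|^{D})I$ is SOS for all sufficiently large even $D$.
\end{lemma}

\begin{proof}
Write $G=S_{0}+(1-\|u\|^{2})S_{1}$ as in Theorem~\ref{thm:sh}, and let $2l\geq\deg S_{1}$. Lemma~\ref{lem:form}, applied to the homogeneous components of $-S_{1}$, gives a $c>0$ such that $c(1+\|u\|^{2l})I-S_{1}$ is SOS. Let $D=2k+2l$ with $k\geq1$. Since $1-s+s^{k}/k\geq0$ for $s\geq0$, the matrix $G+\frac{1}{k}\|u\|^{2k}S_{1}$ is SOS. Hence, so is $G+\frac{c}{k}(\|u\|^{2k}+\|u\|^{D})I$. By \eqref{eq:powers}, the claim holds once $2c/k\leq\nu$.
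\end{proof}

\begin{theorem}
\label{thm:t-analytic}
Let Assumption~\ref{ass:analytic} hold, let $K\subseteq U$ be compact, and let $0<\rho<r_{K}$. Then, as $d\to\infty$,
$$\sup_{x\in K}d't_{d}(x)\rho^{d'}\to0\qquad\text{and}\qquad\sup_{x\in K}\ \sup_{y\in B[x,\rho]}|\psi_{x,d}(y)-f(y)|\to0.$$
\end{theorem}

\begin{proof}
Choose $\rho_{1}\in(\rho,r_{K})$, and define $M_{x,j}$ as in \eqref{eq:components} with $\rho_{1}$ in place of $\rho$. By Lemma~\ref{lem:cauchy}, $\|M_{x,j}\|$ decays geometrically in $j$, uniformly in $x\in K$.

Fix $z\in K$, and choose $\nu>0$ such that $\nabla^{2}f\succeq5\nu I$ on $B[z,\rho_{1}]$. Since $\kappa_{j}$ grows polynomially, we can choose first $k$ and then a neighborhood $V$ of $z$ such that
$$\sum_{j>k}\kappa_{j}\|M_{x,j}\|\leq\nu\quad\text{and}\quad\sum_{j\leq k}\kappa_{j}\|M_{x,j}-M_{z,j}\|\leq\nu\quad\text{for all }x\in V\cap K.$$
The matrix $G:=\sum_{j\leq k}M_{z,j}$ satisfies $G\succeq4\nu I$ on $B[0,1]$. For all large $d$ and all $x\in V\cap K$, Lemmas~\ref{lem:perturbation} and~\ref{lem:form}, respectively, show that the matrices
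\begin{gather*}
G(u)-3\nu I+\nu(1+\|u\|^{d'-2})I,\\
\nabla^{2}T_{x,d}(x+\rho_{1}u)-G(u)+2\nu(1+\|u\|^{d'-2})I
\end{gather*}
are SOS. Adding them and applying \eqref{eq:criterion} gives $d't_{d}(x)\leq3\nu\rho_{1}^{2-d'}$. Finitely many of the sets $V$ cover $K$, and $\rho<\rho_{1}$, so the first limit follows. The second limit follows from the first and Lemma~\ref{lem:cauchy}.
\end{proof}

\section{Local convergence with an explicit factor and a sharp radius}

The proofs in \cite{acz,tvdk} bound the curvature of $\psi_{x,d}$ on the whole segment from $x^{\ast}$ to $x^{+}$ by an integral inequality for polynomials, which costs a factor of order $d^{2}$. We only use a short initial part of this segment.

\begin{lemma}
\label{lem:step}
Let $\eps:=\|x-x^{\ast}\|>0$. Assume that $B[x,(1+1/d)\eps]\subseteq U$ and that, on this ball, $\nabla^{2}f(y)\succeq\mu I$ and $\|\nabla R_{x,d}(y)\|\leq\lambda\|y-x\|^{d}$, where $\mu>0$. Put
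$$\eta:=\frac{1}{\mu}\left(\lambda\eps^{d}+d't_{d}(x)\eps^{d'-1}\right).$$
If $(3d-1)\eta\leq\eps$, then $\|x^{+}-x^{\ast}\|\leq\min\left\{\e,\exp(\e d\eta/\eps)\right\}\eta$.
\end{lemma}

\begin{proof}
We may assume that $\delta:=\|x^{+}-x^{\ast}\|>0$. Let $v:=(x^{+}-x^{\ast})/\delta$ and $y:=x^{\ast}+sv$, where $s:=\min\{\delta,\eps/d\}$. The optimality of $x^{\ast}$ gives $\langle\nabla f(x^{\ast}),v\rangle\geq0$, so $\langle\nabla f(y),v\rangle\geq\mu s$. The regularization term is convex, so its derivative in the direction $v$ at $y$ is at least that at $x^{\ast}$, which is at least $-d't_{d}(x)\eps^{d'-1}$. By the optimality of $x^{+}$ and the convexity of $\psi_{x,d}$,
$$0\geq\langle\nabla\psi_{x,d}(x^{+}),v\rangle\geq\langle\nabla\psi_{x,d}(y),v\rangle\geq\mu s-\lambda(\eps+s)^{d}-d't_{d}(x)\eps^{d'-1}.$$
Hence,
\begin{equation}
\label{eq:s}
s\leq(1+s/\eps)^{d}\eta.
\end{equation}
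We have $d(1+1/d)^{d}<3d-1$, because $64/9<8$ and $\e d<3d-1$ for $d\geq4$. Thus, $s=\eps/d$ would contradict $(3d-1)\eta\leq\eps$. Therefore, $s=\delta<\eps/d$, and \eqref{eq:s} gives $\delta\leq\e\eta$. Inserting this bound in the right-hand side of \eqref{eq:s} gives $\delta\leq\exp(\e d\eta/\eps)\eta$.
\end{proof}

If $x=x^{\ast}$, then $x^{+}=x^{\ast}$, since $\nabla\psi_{x^{\ast},d}(x^{\ast})=\nabla f(x^{\ast})$. We omit this case from now on.

\begin{theorem}[cf.\ Theorem~5.6 in \cite{tvdk}]
\label{thm:local}
Let Assumption~\ref{ass:smooth} hold. For $x\in\R^{n}$, put $\eps:=\|x-x^{\ast}\|$ and
$$\eta:=\frac{L}{d!\,\mu}\eps^{d}+\frac{d't_{d}(x)}{\mu}\eps^{d'-1}.$$
If $(3d-1)\eta\leq\eps$, then the next iterate of Algorithm~\ref{alg} satisfies
$$\|x^{+}-x^{\ast}\|\leq\min\left\{\e,\exp(\e d\eta/\eps)\right\}\eta.$$
Moreover,
$$\eta\leq\frac{L}{d!\,\mu}\eps^{d}+\left(2\sqrt{n}\,\gamma(x)\right)^{d'-2}\eps^{d'-1},\qquad\text{and}\qquad\eta\leq\frac{(3n+1)L}{6\mu}\eps^{3}\ \text{ if }d=3.$$
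\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:step} with $\lambda:=L/d!$, using \eqref{eq:remainder}, and then Theorem~\ref{thm:t-explicit}.
\end{proof}

The right-hand side of \eqref{eq:tvdk} is at least $\frac{1}{2}(d')^{2}\eta\geq(3d-1)\eta$. Hence, whenever Theorem~\ref{thm:tvdk} guarantees that the error does not increase, Theorem~\ref{thm:local} applies and gives a bound that is smaller by a factor of at least $(d')^{2}/(2\e)$.

We also obtain an explicit basin. Suppose that $\gamma\leq\Gamma$ on $B[x^{\ast},\rho]$ and
$$\rho\leq\min\left\{\left(\frac{(d-1)!\,\mu}{6L}\right)^{1/(d-1)},\frac{1}{9\sqrt{n}\,\Gamma}\right\}.$$
Since $(2/9)^{d-1}\leq1/(6d)$, we have $\eta\leq\eps/(3d)$ on this ball, so the method converges from each of its points. For $d=3$, the same conclusion holds if $\rho^{2}\leq3\mu/(4(3n+1)L)$, a condition that involves only $n$, $\mu$, and $L$.

For even $d$, we have $d'-1=d+1$, so Theorem~\ref{thm:local} gives
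$$\limsup_{x\to x^{\ast}}\frac{\|x^{+}-x^{\ast}\|}{\|x-x^{\ast}\|^{d}}\leq\frac{L}{d!\,\mu}.$$
Equality holds for $f(y):=\frac{\mu}{2}y^{2}+\frac{L}{(d+1)!}|y|^{d+1}$ and $C:=\R$. Indeed, as $x\downarrow0$, we have $x^{+}=O(x^{d})$, and the equation $\psi_{x,d}'(x^{+})=0$ becomes $\mu x^{+}=\frac{L}{d!}x^{d}+o(x^{d})$.

\subsection{Analytic objective functions}

Let $\Omega:=\{x\in U:\|x-x^{\ast}\|<r(x)\}$. If $U=\R^{n}$ and $f$ is entire, then $\Omega=\R^{n}$.

\begin{theorem}
\label{thm:radius}
Let Assumption~\ref{ass:analytic} hold, let $K\subseteq U$ be compact, and let $0<\rho<r_{K}$ and $\delta>0$. Then, for all sufficiently large $d$,
\begin{equation}
\label{eq:radius}
\|x^{+}-x^{\ast}\|\leq\delta\left(\frac{\|x-x^{\ast}\|}{\rho}\right)^{d}\quad\text{for all }x\in K\cap B[x^{\ast},\rho].
\end{equation}
Consequently,
\begin{itemize}
\item $\limsup_{d\to\infty}\|x^{+}-x^{\ast}\|^{1/d}\leq\|x-x^{\ast}\|/r(x)$ for every $x\in\Omega$,
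\item for every compact subset of $\Omega$ and all sufficiently large $d$, Algorithm~\ref{alg} converges to $x^{\ast}$ with order $d$ from every point of this subset.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $\rho<\rho_{1}<\rho_{2}<r_{K}$, and choose $\mu>0$ such that $\nabla^{2}f\succeq\mu I$ on the compact set $K+B[0,\rho_{1}]\subseteq U$. By Lemma~\ref{lem:cauchy}, for $x\in K$ and $y\in B[x,\rho_{1}]$,
$$\|\nabla R_{x,d}(y)\|\leq c\sum_{j>d}j\rho_{2}^{-j}\|y-x\|^{j-1}\leq c_{1}\left(\frac{\|y-x\|}{\rho_{1}}\right)^{d},$$
where $c_{1}$ does not depend on $d$. For large $d$, we have $(1+1/d)\rho\leq\rho_{1}$ and, by Theorem~\ref{thm:t-analytic}, $d't_{d}(x)\leq\rho_{1}^{1-d'}$ on $K$. For $\eps:=\|x-x^{\ast}\|\leq\rho$, the quantity $\eta$ in Lemma~\ref{lem:step} is then at most $\frac{c_{1}+1}{\mu}(\eps/\rho_{1})^{d}$. Since $d(\rho/\rho_{1})^{d}\to0$, both $(3d-1)\eta\leq\eps$ and $\e\eta\leq\delta(\eps/\rho)^{d}$ hold for large $d$, uniformly in $x$. This proves \eqref{eq:radius}.

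The first consequence follows by taking $K:=\{x\}$ and letting $\rho\uparrow r(x)$. For the second, fix $0<\rho_{0}<r(x^{\ast})/2$. By Lemma~\ref{lem:cauchy}, we may apply \eqref{eq:radius} with $K:=B[x^{\ast},\rho_{0}]$, $\rho:=\rho_{0}$, and $\delta:=\rho_{0}/2$. Thus, for large $d$, the method converges with order $d$ from every point of this ball. Every point of $\Omega$ has a compact neighborhood $K$ such that $K\subseteq B[x^{\ast},\rho]$ for some $\rho<r_{K}$. By \eqref{eq:radius} with $\delta:=\rho_{0}$, one iteration maps $K$ into $B[x^{\ast},\rho_{0}]$ for large $d$. A finite cover completes the proof.
\end{proof}

The next example shows that the one-step estimate is sharp.

\begin{example}
\label{ex:sharp}
Let $C=U=\R$ and $f'(y)=y+\arctan y-c$, where $c>0$, and let $x=0$. Then, $r(x)=1$, and $x^{\ast}$ can be any positive number. For $d\equiv2\pmod4$, summing a geometric series gives $T_{x,d}''(y)=f''(y)+y^{d}/(1+y^{2})>0$. Hence, $t_{d}(x)=0$, and $x^{+}\in(0,x^{\ast})$ is determined by
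$$-f'(x^{+})=\int_{0}^{x^{+}}\frac{s^{d}}{1+s^{2}}\,ds.$$
The left-hand side lies between $x^{\ast}-x^{+}$ and $2(x^{\ast}-x^{+})$. If $x^{\ast}<1$, it follows that $x^{+}\to x^{\ast}$ and $|x^{+}-x^{\ast}|^{1/d}\to x^{\ast}=|x-x^{\ast}|/r(x)$ along these orders. If $x^{\ast}>1$, it follows that $x^{+}\to1\neq x^{\ast}$.
\end{example}

\section{Global convergence for large orders}

Outside $\Omega$, several iterations may be needed, and we must show that each of them makes progress. Beyond the radius of convergence, $\psi_{x,d}$ need not resemble $f$, so a long step could increase $f$. We exclude such steps under the following assumption.

\begin{assumption}
\label{ass:ode}
There exist $q\geq1$ and entire functions $b_{0},\dots,b_{q},h$ on $\mathbb{C}^{n}\times\mathbb{C}^{n}$ such that
$$\sum_{i=0}^{q}b_{i}(x,v)\nabla^{i}f(x)[v,\dots,v]=h(x,v)\quad\text{for all }x\in U\text{ and }v\in\R^{n},$$
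and $b_{q}(x,v)\neq0$ for all $x\in C$ and all unit vectors $v\in\R^{n}$.
\end{assumption}

The assumption holds with $q=2$ if the entries of $\nabla^{2}f$ are quotients of entire functions whose denominators have no zeros on $C$. This includes sums of entire functions, logistic losses, and log-sum-exp functions. Further examples are given by the next result.

\begin{proposition}
Let $\mathcal{A}$ be the real algebra generated by $x_{1},\dots,x_{n}$ and the exponentials of finitely many real polynomials. Let $f$ be a polynomial in finitely many functions of the form $a$, $\arctan a$, $\log p$, and $p^{\beta}$, where $a,p\in\mathcal{A}$, $p>0$ on $U$, and $\beta\in\R$. Then, $f$ satisfies Assumptions~\ref{ass:analytic} and~\ref{ass:ode}.
\end{proposition}

\begin{proof}
Analyticity is clear. Let $b$ be the product of all the functions $p$ and $1+a^{2}$ that occur. The ring $\mathcal{B}:=\mathcal{A}[1/b,v_{1},\dots,v_{n}]$ is a finitely generated real algebra, so it is Noetherian. It is closed under $\partial:=\sum_{i}v_{i}\,\partial/\partial x_{i}$. Moreover, $\partial\arctan a$ and $\partial\log p$ lie in $\mathcal{B}$, and $\partial p^{\beta}\in\mathcal{B}p^{\beta}$. Hence, the monomials of bounded degree in the given functions generate a Noetherian $\mathcal{B}$-module that contains $f$ and is closed under $\partial$. The ascending chain of submodules generated by $f,\partial f,\dots,\partial^{i}f$ stabilizes, so some $\partial^{q}f$ is a $\mathcal{B}$-linear combination of $f,\dots,\partial^{q-1}f$. Multiplying this relation by a power of $b$ makes all its coefficients entire.
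\end{proof}

In particular, sums of pseudo-Huber terms $\sqrt{1+\|Ax-a\|^{2}}$ are covered.

A polynomial of degree $N$ that is bounded on a disk can grow by a factor $2^{N}$ when the radius is doubled. If it is also bounded on a segment that sticks out of the disk, then the growth is exponentially smaller.

\begin{lemma}
\label{lem:growth}
For every $a\in(0,1)$, there exists $\theta\in(\frac{1}{2},1)$ with the following property. Let $0<\rho\leq a\ell$, and let $p$ be a polynomial of degree at most $N$ with $|p|\leq1$ on $\{z\in\mathbb{C}:|z|\leq\rho\}\cup[0,\ell]$. Then, $|p(z)|\leq(2\theta)^{N}$ for $|z|=2\rho$.
\end{lemma}

\begin{proof}
We may assume that $a>\frac{1}{2}$. Let $a_{1}:=(1+a)/2$ and $J:=[a,a_{1}]$. The polynomial $P(w):=w^{N}p(\rho/w)$ satisfies $|P|\leq1$ on the unit circle and $|P|\leq a_{1}^{N}$ on $J$. Let $\omega$ be the harmonic function on the unit disk slit along $J$ with boundary values $1$ on $J$ and $0$ on the circle. The maximum principle for $\log|P|$ gives $|P(w)|\leq a_{1}^{N\omega(w)}$. (This is the two-constants theorem; see, e.g., \cite{ransford}.) The minimum $\omega_{0}$ of $\omega$ on $|w|=\frac{1}{2}$ lies in $(0,1)$, and we can take $\theta:=a_{1}^{\omega_{0}}$.
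\end{proof}

The next lemma is the key step. It states that the models can only stay bounded along a feasible segment if they converge to $f$ on it.

\begin{lemma}
\label{lem:rigid}
Let Assumptions~\ref{ass:analytic} and~\ref{ass:ode} hold. Let $d_{k}\to\infty$, let $x_{k}\in C$ converge to $\bar{x}$, and let the unit vectors $v_{k}$ converge to $\bar{v}$. Let $\ell>0$ satisfy $\bar{x}+\ell\bar{v}\in C$. If the polynomials
$$p_{k}(s):=\psi_{x_{k},d_{k}}(x_{k}+sv_{k})$$
are uniformly bounded on $[0,\ell]$, then $p_{k}(s)\to f(\bar{x}+s\bar{v})$ for every $s\in[0,\ell)$.
\end{lemma}

\begin{proof}
We regard $p_{k}$ as a polynomial of degree at most $N_{k}:=d_{k}'$ in a complex variable. Let $\rho^{\ast}$ be the supremum of all $\rho$ such that the $p_{k}$ are uniformly bounded on $|z|\leq\rho$. By Lemma~\ref{lem:cauchy} and Theorem~\ref{thm:t-analytic}, $\rho^{\ast}>0$. We claim that $\rho^{\ast}\geq\ell$.

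Suppose not, and let $\theta$ be given by Lemma~\ref{lem:growth} for $a:=\rho^{\ast}/\ell$. The entire function $\beta(z):=b_{q}(\bar{x}+z\bar{v},\bar{v})$ satisfies $\beta(0)\neq0$, so it has finitely many zeros in each disk. We can therefore choose radii
$$\rho<\rho^{\ast}<\rho_{1}<\rho/\theta$$
such that $\beta$ has no zeros on $|z|=\rho_{1}$. Consider the entire functions
$$w_{k}(z):=\sum_{i=0}^{q}b_{i}(x_{k}+zv_{k},v_{k})\,p_{k}^{(i)}(z)-h(x_{k}+zv_{k},v_{k}).$$
Below, $c_{1},c_{2},c_{3}$ denote constants that do not depend on $k$. By Lemma~\ref{lem:growth}, $|p_{k}|=O((2\theta)^{N_{k}})$ on $|z|=2\rho$. By Bernstein's inequality, each differentiation increases the maximum on this circle by a factor of at most $N_{k}/(2\rho)$. Since $2\theta>1$, we obtain
$$|w_{k}(z)|\leq c_{1}N_{k}^{q}(2\theta)^{N_{k}}\quad\text{for }|z|=2\rho.$$
On the other hand, $p_{k}(s)-f(x_{k}+sv_{k})=O(s^{d_{k}+1})$ as $s\to0$. By Assumption~\ref{ass:ode}, $w_{k}$ therefore vanishes at $0$ to order at least $d_{k}+1-q\geq N_{k}-1-q$. Since $\rho_{1}<2\rho$, the Schwarz lemma gives, for $|z|\leq\rho_{1}$ and large $k$,
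$$|w_{k}(z)|\leq c_{1}N_{k}^{q}(2\theta)^{N_{k}}\left(\frac{\rho_{1}}{2\rho}\right)^{N_{k}-1-q}=c_{2}N_{k}^{q}\left(\frac{\theta\rho_{1}}{\rho}\right)^{N_{k}}\to0.$$

Take a path that runs from $0$ to the circle $|z|=\rho_{1}$ along a radius without zeros of $\beta$, and then once around this circle. For large $k$, the coefficient $b_{q}(x_{k}+zv_{k},v_{k})$ is bounded away from zero on the path. Solving the definition of $w_{k}$ for $p_{k}^{(q)}$ shows that $Y_{k}:=(p_{k},p_{k}',\dots,p_{k}^{(q-1)})$ satisfies $\|Y_{k}'\|\leq c_{3}(\|Y_{k}\|+1)$ on the path. The vectors $Y_{k}(0)$ are bounded, so Gr\"onwall's inequality shows that the $p_{k}$ are uniformly bounded on $|z|=\rho_{1}$. By the maximum principle, this contradicts $\rho_{1}>\rho^{\ast}$. The claim follows.

Thus, the $p_{k}$ are locally uniformly bounded on $|z|<\ell$. Each of their coefficients converges to the corresponding Taylor coefficient of $s\mapsto f(\bar{x}+s\bar{v})$. By the Cauchy estimates, $p_{k}$ converges on $|z|<\ell$ to a holomorphic function that equals $f(\bar{x}+s\bar{v})$ for small real $s$. By the identity theorem, equality holds on $[0,\ell)$.
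\end{proof}

For $\alpha>f(x^{\ast})$, let $K_{\alpha}:=\{x\in C:f(x)\leq\alpha\}$. This set is convex and compact, because $f$ is continuous and convex on the closed convex set $C$ and has a unique minimizer there. We now show that the model asymptotically majorizes $f$ at the next iterate.

\begin{lemma}
\label{lem:majorize}
Let Assumptions~\ref{ass:analytic} and~\ref{ass:ode} hold. Then,
$$\limsup_{d\to\infty}\ \sup_{x\in K_{\alpha}}\left(f(x^{+})-\psi_{x,d}(x^{+})\right)\leq0.$$
\end{lemma}

\begin{proof}
Suppose that $f(x_{k}^{+})-\psi_{x_{k},d_{k}}(x_{k}^{+})\geq\nu>0$, where $d_{k}\to\infty$, $x_{k}\in K_{\alpha}$, and $x_{k}^{+}$ is computed with order $d_{k}$. Write $x_{k}^{+}=x_{k}+\ell_{k}v_{k}$ with $\ell_{k}\geq0$ and $\|v_{k}\|=1$. After passing to a subsequence, $x_{k}\to\bar{x}$, $v_{k}\to\bar{v}$, and $\ell_{k}\to\ell\in[0,\infty]$. Define $p_{k}$ as in Lemma~\ref{lem:rigid}, and let $g:=\max_{K_{\alpha}}\|\nabla f\|$.

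The segment from $x_{k}$ to $x_{k}^{+}$ is feasible, so the convex polynomial $p_{k}$ attains its minimum over $[0,\ell_{k}]$ at $\ell_{k}$. Moreover, $p_{k}(0)=f(x_{k})$ and $p_{k}'\geq p_{k}'(0)\geq-g$ on this interval. Hence,
$$f(x_{k})-gs\leq p_{k}(s)\leq f(x_{k})\quad\text{and}\quad p_{k}(\ell_{k})\geq p_{k}(s)-g(\ell_{k}-s)\quad\text{for }s\in[0,\ell_{k}].$$
Since $C$ is closed, Lemma~\ref{lem:rigid} applies to every interval $[0,\ell']$ with $0<\ell'<\ell$. Therefore, $p_{k}(s)\to f(\bar{x}+s\bar{v})$ for $s\in\{0\}\cup[0,\ell)$. In particular, $\bar{x}+s\bar{v}\in K_{\alpha}$ for these $s$, so $\ell<\infty$. We also get
$$\liminf_{k\to\infty}p_{k}(\ell_{k})\geq f(\bar{x}+s\bar{v})-g(\ell-s).$$
Letting $s\uparrow\ell$, or taking $s=0$ if $\ell=0$, gives $\liminf_{k}p_{k}(\ell_{k})\geq f(\bar{x}+\ell\bar{v})=\lim_{k}f(x_{k}^{+})$. This is a contradiction.
\end{proof}

Our main result follows.

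\begin{theorem}
\label{thm:global}
Let Assumptions~\ref{ass:analytic} and~\ref{ass:ode} hold. Let $\alpha>f(x^{\ast})$ and $0<\rho<r_{K_{\alpha}}$. Choose $\Delta,\mu>0$ such that $\|x-x^{\ast}\|\leq\Delta$ and $\nabla^{2}f(x)\succeq\mu I$ on $K_{\alpha}$, and put
$$k_{0}:=\max\left\{0,\left\lceil\frac{\Delta}{\rho}\log\frac{2(\alpha-f(x^{\ast}))}{\mu\rho^{2}}\right\rceil\right\}.$$
Then, there exists $d_{0}$ such that, for every $d\geq d_{0}$ and every starting point $x_{0}\in K_{\alpha}$, the iterates of Algorithm~\ref{alg} stay in $K_{\alpha}$ and satisfy
$$\|x_{k+1}-x^{\ast}\|\leq\frac{\rho}{2}\left(\frac{\|x_{k}-x^{\ast}\|}{\rho}\right)^{d}\leq\rho\,2^{-d^{\,k-k_{0}}}\quad\text{for all }k\geq k_{0}.$$
In particular, if $C$ is bounded, then, for all sufficiently large $d$, Algorithm~\ref{alg} converges to $x^{\ast}$ with order $d$ from every starting point in $U$.
\end{theorem}

\begin{proof}
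Write $K:=K_{\alpha}$ and $f^{\ast}:=f(x^{\ast})$. Choose $\delta\in(0,\rho/2]$ such that $C\cap B[x^{\ast},\delta]\subseteq K$. By Theorem~\ref{thm:radius}, for large $d$, an iteration maps $K\cap B[x^{\ast},\rho]$ into itself and satisfies \eqref{eq:radius} on this set. The stated estimates follow by induction once we know that $x_{k_{0}}$ lies in it.

If $\Delta\leq\rho$, there is nothing more to prove. Otherwise, choose $\rho_{1}$ with $\rho<\rho_{1}<\min\{r_{K},\Delta\}$. For $x\in K$, the point $y:=x+\frac{\rho_{1}}{\Delta}(x^{\ast}-x)$ lies in $C\cap B[x,\rho_{1}]$. By Lemma~\ref{lem:majorize}, the optimality of $x^{+}$, and Theorem~\ref{thm:t-analytic},
$$f(x^{+})\leq\psi_{x,d}(x^{+})+o(1)\leq\psi_{x,d}(y)+o(1)\leq f(y)+o(1)$$
as $d\to\infty$, uniformly in $x\in K$. By convexity, $f(y)-f^{\ast}\leq(1-\rho_{1}/\Delta)(f(x)-f^{\ast})$. If $\|x-x^{\ast}\|>\rho$, then strong convexity on $K$ and the optimality of $x^{\ast}$ give $f(x)-f^{\ast}>\mu\rho^{2}/2$. The term $o(1)$ can thus be absorbed, and for all large $d$,
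$$f(x^{+})-f^{\ast}\leq\left(1-\frac{\rho}{\Delta}\right)(f(x)-f^{\ast})\quad\text{for all }x\in K\setminus B[x^{\ast},\rho].$$
Hence, all iterates stay in $K$. If $x_{k_{0}}\notin B[x^{\ast},\rho]$, then no earlier iterate lies in this ball either, so
$$\frac{\mu\rho^{2}}{2}<f(x_{k_{0}})-f^{\ast}\leq\e^{-k_{0}\rho/\Delta}(\alpha-f^{\ast})\leq\frac{\mu\rho^{2}}{2},$$
which is impossible.

If $C$ is bounded, choose $\alpha$ such that $K_{\alpha}=C$. The first iteration maps every point of $U$ into $C$, so the last claim follows.
\end{proof}

\subsection{An analytic function on which the method cycles}

Assumption~\ref{ass:ode} cannot be dropped from Theorem~\ref{thm:global}.

\begin{proposition}
\label{prop:cycle}
There is a strongly convex, real analytic function $f$ on an open interval $U\supseteq C:=[-1,1]$ such that, for infinitely many $d$, the iterates of Algorithm~\ref{alg} started at $1$ alternate between $1$ and $-1$.
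\end{proposition}

\begin{proof}
Let $B_{N,M}(s):=\sum_{i=N}^{M}\binom{M}{i}s^{i}(1-s)^{M-i}$ denote the binomial tail. With $s:=(1-y)/2$, define
$$W_{N}(y):=1-B_{N,4N}(s),\qquad E_{N}(y):=B_{N,4N}(s)\left(1-B_{9N,72N}(s)\right),$$
and let $V_{N}(y):=1-E_{N}(y)-E_{N}(-y)$, which is an even polynomial. The polynomial $B_{N,M}$ vanishes to order $N$ at $s=0$, and $1-B_{N,M}$ vanishes to order $M-N+1$ at $s=1$. Hence, at $y=1$, $V_{N}-W_{N}$ vanishes to order at least $10N$, and $V_{N}-1$ vanishes to order at least $N$.

Apply Hoeffding's inequality to the first factor of $E_{N}$ for $s\leq3/16$, and to the second factor for $s\geq3/16$. This gives $0\leq E_{N}\leq\e^{-N/32}$ on $[-1,1]$. Fix $\sigma>1$ with $\sigma^{76}<\e^{1/32}$, and let $\mathcal{E}\subseteq\mathbb{C}$ be the interior of the ellipse with foci $\pm1$ whose semiaxes add up to $\sigma$. Since $\deg E_{N}\leq76N$, Bernstein's lemma (see, e.g., \cite{ransford}) gives $|E_{N}|\leq\sigma^{76N}\e^{-N/32}$ on $\mathcal{E}$. Thus, $V_{N}\to1$ uniformly on $\mathcal{E}$. Furthermore, $0\leq W_{N}\leq1$ on $[-1,1]$, and $W_{N}\to0$ on $[-1,\frac{1}{2})$ by the law of large numbers. Hence, $\int_{-1}^{1}W_{N}^{2}<\frac{3}{5}$ for large $N$.

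Let $U:=\mathcal{E}\cap\R$ and $Q_{k}:=V_{N_{1}}\cdots V_{N_{k}}$, with $Q_{0}:=1$. If $N_{1},N_{2},\dots$ are chosen successively large enough, then $Q_{k}$ converges uniformly on $\mathcal{E}$ to an even holomorphic function $Q$, and for all $k\geq1$,
$$\tfrac{3}{4}\leq Q_{k}^{2}\leq\tfrac{5}{4}\text{ on }U,\qquad\int_{-1}^{1}W_{N_{k}}^{2}<\tfrac{3}{5},\qquad\deg Q_{k-1}<N_{k},\qquad N_{k+1}\geq10N_{k}.$$
Let $f$ be an even function on $U$ with $f''=Q^{2}\geq\frac{3}{4}$, and let $d:=10N_{k}$. The polynomial $P:=(Q_{k-1}W_{N_{k}})^{2}$ has degree at most $d-2$, and $Q^{2}-P$ vanishes at $1$ to order at least $d$. Therefore, $T_{1,d}''=P$. Since $P$ is a square, $t_{d}(1)=0$, and
$$\psi_{1,d}'(-1)=f'(1)-\int_{-1}^{1}P=\int_{0}^{1}Q^{2}-\int_{-1}^{1}P>\frac{3}{4}-\frac{5}{4}\cdot\frac{3}{5}=0.$$
Thus, $\psi_{1,d}$ is increasing on $C$, and the iterate after $1$ is $-1$. By symmetry, the iterate after $-1$ is $1$.
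\end{proof}

\section{Generalized settings}

\subsection{Nonconvex objective functions}

The proofs of Lemma~\ref{lem:step} and Theorem~\ref{thm:radius} do not use the inclusion $C\subseteq U$. They only require that $x^{\ast}\in C\cap U$ and that $\langle\nabla f(x^{\ast}),y-x^{\ast}\rangle\geq0$ for all $y\in C$. Theorem~\ref{thm:radius} therefore applies to every local minimizer $x^{\ast}$ over $C$ of an analytic function with $\nabla^{2}f(x^{\ast})\succ0$, if $U$ is taken to be the set where the Hessian is positive definite. In that case, $r(x)$ is the smaller of the radius of convergence and the distance from $x$ to the complement of $U$.

\subsection{Other convex feasible sets}

The polynomials $g_{1},\dots,g_{m}$ serve only to make Step~2 of Algorithm~\ref{alg} an SDP. Theorems~\ref{thm:local}, \ref{thm:radius}, and~\ref{thm:global} hold, with the same proofs, for every nonempty closed convex set $C\subseteq U$ on which $f$ attains its minimum.

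\begin{thebibliography}{99}

\bibitem{acz} A.~A. Ahmadi, A.~Chaudhry, and J.~Zhang. Higher-order Newton methods with polynomial work per iteration. \emph{Advances in Mathematics}, 452:109808, 2024.

\bibitem{banach} S.~Banach. \"Uber homogene Polynome in $(L^{2})$. \emph{Studia Mathematica}, 7:36--44, 1938.

\bibitem{blekherman} G.~Blekherman. Convexity properties of the cone of nonnegative polynomials. \emph{Discrete \& Computational Geometry}, 32:345--371, 2004.

\bibitem{buff} X.~Buff and C.~Henriksen. On K\"onig's root-finding algorithms. \emph{Nonlinearity}, 16:989--1015, 2003.

\bibitem{cai} Y.~Cai, W.~Zhu, C.~Cartis, and G.~Zardini. A globally convergent third-order Newton method via unified semidefinite programming subproblems. arXiv:2603.09682, 2026.

\bibitem{carmon} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. In \emph{Advances in Neural Information Processing Systems}, volume 33, 2020.

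\bibitem{cz} C.~Cartis and W.~Zhu. When is polynomial optimization SoS-exact? Sufficient regularization and strict Gram representations. arXiv:2611.12697, 2026.

\bibitem{clr} M.-D. Choi, T.-Y. Lam, and B.~Reznick. Real zeros of positive semidefinite forms.~I. \emph{Mathematische Zeitschrift}, 171:1--26, 1980.

\bibitem{doikov} N.~Doikov and Yu.~Nesterov. Local convergence of tensor methods. \emph{Mathematical Programming}, 193:315--336, 2022.

\bibitem{fang} K.~Fang and H.~Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Mathematical Programming}, 190:331--360, 2021.

\bibitem{ln} J.~B. Lasserre and T.~Netzer. SOS approximations of nonnegative polynomials via simple high degree perturbations. \emph{Mathematische Zeitschrift}, 256:99--112, 2007.

\bibitem{nesterov} Yu.~Nesterov. Implementable tensor methods in unconstrained convex optimization. \emph{Mathematical Programming}, 186:157--183, 2021.

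\bibitem{ostrowski} A.~Ostrowski. On representation of analytical functions by power series. \emph{Journal of the London Mathematical Society}, 1:251--263, 1926.

\bibitem{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{sh} C.~W. Scherer and C.~W.~J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. \emph{Mathematical Programming}, 107:189--211, 2006.

\bibitem{smale} S.~Smale. Newton's method estimates from data at one point. In \emph{The Merging of Disciplines: New Directions in Pure, Applied, and Computational Mathematics}, pages 185--196. Springer, 1986.

\bibitem{tvdk} L.~ter Voert and E.~de Klerk. Further analysis and extension of the higher-order Newton method of Ahmadi, Chaudhry, and Zhang. arXiv:2609.01001, 2026.

\bibitem{zc} W.~Zhu and C.~Cartis. Global convergence of high-order regularization methods with sums-of-squares Taylor models. arXiv preprint, 2024.

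\end{thebibliography}

\end{document}
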